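\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\qedp}{\hspace*{\fill}$\blacksquare$\par\smallskip}

\begin{document}

\title{Bias estimation in directed sensor networks\\ with faults and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ sensors, each of which measures the state of at least one other node relative to its own. The measurement graph is directed and the states lie in a nontrivial group. At most $f$ sensors are faulty and report arbitrary values, at most $k$ others have a constant bias, and at most $h\le k$ of these biases coincide up to inversion and conjugation. We prove that noise-free data always single out the relative states and the biases, among all explanations with at most $f$ faulty and $k$ biased sensors, if and only if every cut separates the neighbors of more than $2f$ sensors or is crossed by the measurements of more than $2f+k+h$ sensors. The conditions of Shi, De Persis, Tesi and Monshizadeh are special cases. Under the same condition, a centralized randomized algorithm finds the biases with an expected polynomial number of group operations. For real states and noise bounded by a known $\eps$, a variant has error at most $52n\eps$ if the heterogeneity holds with margin $82n\eps$. Both orders are optimal in the worst case over graphs. For real states without heterogeneity, we also determine the exact minimax error at every node.
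\end{abstract}

\section{Introduction}

Clock synchronization, localization and formation control depend on sensors that report the state of a neighbor relative to their own \cite{BH}. A miscalibrated sensor adds the same error to all of its readings, while a broken or compromised one may report anything \cite{FTD}. Moreover, sensing often goes in one direction only. We ask which networks allow the biases to be recovered when these effects occur together.

The closest work is that of Shi, De Persis, Tesi and Monshizadeh \cite{SDTM}. They consider real states on a connected undirected graph, with neither faulty sensors nor noise. They prove that the biases are always determined if the graph is not bipartite. On a bipartite graph it suffices that fewer than $n/2$ sensors are biased. This number rises to $n-3$ if the nonzero biases are distinct, and to $n-2$ if their absolute values are distinct. Their arguments add the two opposite readings on an edge, which requires both readings to exist and to be trustworthy. They leave the effect of noise as a question for further study.

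Later work has treated biases generated by linear exosystems \cite{Shi}, sparse localization errors seen through distances or bearings \cite{KH}, and the compensation of inconsistent sensors in formation control \cite{GdM}. A separate literature allows arbitrary errors on individual links, with no bias shared by the readings of a sensor. Examples are fault correction in clock synchronization \cite{JTE} and robust group synchronization \cite{LS}.

{\it Our contribution.} We allow any directed graph in which every sensor takes a measurement, states in any nontrivial group, and $f$ faulty sensors in addition to $k$ biased ones. Theorem~\ref{thm:main} gives a necessary and sufficient condition for uniqueness at every level $h$ of heterogeneity. As in \cite{SDTM}, uniqueness is required among all solutions with the given bounds on the numbers of corrupted sensors, heterogeneous or not. The three uniqueness theorems of \cite{SDTM} are its undirected, real, fault-free case. On a $(2f+1)$-connected undirected bipartite graph the condition reads $k+h+2f<n$. There, $f+2$ correct sensors suffice for real biases with distinct absolute values, and they need not be known in advance.

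A direct search for the corrupted sensors takes exponential time. Theorem~\ref{thm:alg} shows that, whenever the condition holds, a centralized randomized algorithm finds the biases with an expected polynomial number of group operations. The exponent does not depend on $k$, $h$ or $f$.

For real states and bounded noise, we answer the question raised in \cite{SDTM}. Theorem~\ref{thm:minimax} gives the exact minimax error at each node when no heterogeneity is assumed. On connected undirected graphs without faults, a local estimator attains it. Theorem~\ref{thm:noise} gives error $O(n\eps)$ in expected polynomial time on every graph that satisfies our condition, however large the faults are. It requires a known noise bound $\eps$ and, if $h<k$, a heterogeneity margin of $82n\eps$.

Several tools are borrowed. Dividing a set of sensors between two competing explanations is standard in secure estimation \cite{FTD}. Our sampling step adapts random contraction \cite{KS,GKP}, and its analysis follows the sampling argument of \cite{CCV}. Shifting states by a distance function is classical in clock synchronization \cite{HMM}, and the midpoint estimator comes from set-membership estimation \cite{MV}. All the facts we use are proved below.

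Sections~\ref{sec:pre} and \ref{sec:problem} fix the notation and state the problem. Section~\ref{sec:exact} treats noise-free measurements and Section~\ref{sec:noise} noisy ones. Section~\ref{sec:ex} contains examples, including those that show optimality.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $\Gamma$ be a group with at least two elements and identity $1$. Two elements are \emph{alike} if one is conjugate to the other or to its inverse. In the additive group $\R$, this means that they have the same absolute value. In $SO(3)$, it means that they have the same rotation angle. For $t\in\R$ we write $t_+=\max\{t,0\}$. For a real vector $u$ and a nonempty index set $N$ we write $\osc_N u=\max_{j\in N}u_j-\min_{j\in N}u_j$.

\subsection{Graph-theoretic notions}

Let $G=(V,E)$ be a directed graph without loops, with $n\ge2$ nodes and $m$ arcs. Node $i$ carries a sensor that measures the nodes of $N_i=\{j:(i,j)\in E\}$. We assume throughout that $N_i\neq\emptyset$, and put $\bar N_i=N_i\cup\{i\}$. The graph is undirected if $E$ is symmetric.

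A \emph{cut} is a nonempty proper subset $S$ of $V$. It \emph{splits} a set $N$ if $N$ meets both $S$ and $V\setminus S$. Define
\begin{align*}
A(S)&=\{i: S\text{ splits }N_i\}, & a(S)&=|A(S)|,\\
C(S)&=\{i: S\text{ splits }\bar N_i\}, & c(S)&=|C(S)|.
\end{align*}
The sensors in $A(S)$ see both sides of the cut, and those in $C(S)$ take at least one measurement across it. Clearly $A(S)\subseteq C(S)$.

\begin{lemma}\label{lem:two}
In a partition of $V$ into at least two parts, each sensor belongs to $C(P)\setminus A(P)$ for at most two parts $P$.
\end{lemma}

\emph{Proof.} If $i\in C(P)\setminus A(P)$, then $i\in P$ or $N_i\subseteq P$. Each alternative holds for at most one part. \qedp

\section{Problem formulation}\label{sec:problem}

Node $i$ has a state $x_i\in\Gamma$. The sensors in an unknown set $F$ are faulty, and their readings $z_{ij}\in\Gamma$ are arbitrary. The others read
\begin{equation}\label{eq:model}
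z_{ij}=w_i\,x_i^{-1}x_j,\qquad i\notin F,\quad j\in N_i,
\end{equation}
where $w_i\in\Gamma$ is an unknown bias. For $\Gamma=\R$ this is the model $z_{ij}=x_j-x_i+w_i$ of \cite{SDTM}. For $\Gamma=SE(3)$ it describes pose sensors with mounting errors. Faults affect the readings only, and not their transmission. Fix integers $f\ge0$ and $0\le h\le k\le n$.

\begin{definition}\label{def:sol}
A \emph{solution} for the data $z$ is a triple $(x,F,w)$ that satisfies \eqref{eq:model}, with $|F|\le f$ and $|K|\le k$, where $K=\{i\notin F:w_i\ne1\}$. It is \emph{$h$-heterogeneous} if each class of alike elements contains $w_i$ for at most $h$ indices $i\in K$.
\end{definition}

Every solution is $k$-heterogeneous, so the choice $h=k$ makes no assumption on the values of the biases. Two solutions \emph{agree} if they have the same relative states $x_i^{-1}x_j$ for all $i,j$. By \eqref{eq:model}, they then assign the same bias to every sensor that is faulty in neither.

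\begin{definition}
The graph $G$ is \emph{$(k,h,f)$-identifiable} if, whenever $z$ has an $h$-heterogeneous solution, all solutions for $z$ agree.
\end{definition}

{\it Problem.} Characterize the $(k,h,f)$-identifiable graphs, compute the biases on them, and quantify the effect of noise.

\smallskip
We first eliminate the biases from the equations. Put $z_{ii}=1$. The \emph{open relation} of sensor $i$ holds at $y\in\Gamma^n$ if $z_{ij}y_j^{-1}$ is the same for all $j\in N_i$. Its \emph{closed relation} holds if $z_{ij}y_j^{-1}$ is the same for all $j\in\bar N_i$. We call $N_i$ and $\bar N_i$ the \emph{scopes} of these relations.

\begin{lemma}\label{lem:reduce}
A vector $y$ is the state vector of a solution if and only if at most $f$ open relations and at most $f+k$ closed relations fail at $y$.
\end{lemma}

\emph{Proof.} Equation \eqref{eq:model} at $y$ reads $z_{ij}y_j^{-1}=w_iy_i^{-1}$. It is solvable for $w_i$ exactly when the open relation holds, and it holds with $w_i=1$ exactly when the closed relation does. This proves necessity. Conversely, let $D_1\subseteq D_2$ be the sets of sensors whose open and closed relations fail. Take $F$ with $D_1\subseteq F\subseteq D_2$ and $|F|=\min\{f,|D_2|\}$. Then $K=D_2\setminus F$ has at most $k$ elements. \qedp

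\section{Noise-free measurements}\label{sec:exact}

\subsection{Condition for correct bias estimation}

\begin{theorem}\label{thm:main}
The graph $G$ is $(k,h,f)$-identifiable if and only if every cut $S$ satisfies
\begin{equation}\label{eq:cond}
a(S)>2f\quad\text{or}\quad c(S)>2f+k+h .
\end{equation}
\end{theorem}

\emph{Proof.} (If) Let $(x,F,w)$ be an $h$-heterogeneous solution, and suppose that a solution $(x',F',w')$ does not agree with it. Then $u_j=x_j'x_j^{-1}$ is not constant in $j$, so its level sets partition $V$ into $q\ge2$ parts. We show that one of the parts violates \eqref{eq:cond}.

Let $T=F\cup F'$. For $i\notin T$ and $j\in N_i$, equating the two expressions for $z_{ij}$ gives
\begin{equation}\label{eq:u}
u_i^{-1}u_j=x_i\,(w_i')^{-1}w_i\,x_i^{-1}.
\end{equation}
The right-hand side does not depend on $j$. Hence $N_i$ lies in a single part, and this part contains $i$ if and only if $w_i=w_i'$. In particular $A(P)\subseteq T$, and so $a(P)\le2f$, for every part $P$.

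Form a multigraph whose vertices are the parts. Each $i\notin T$ with $w_i\ne w_i'$ contributes one edge, joining the part of $i$ to the part of $N_i$. The degree of $P$ is $|C(P)\setminus T|$.

At most $k$ edges have $w_i'\ne1$. The remaining edges have $w_i'=1\ne w_i$, so there are at most $k$ of them as well. By \eqref{eq:u}, those among them that join the same two parts have alike biases $w_i$. Hence each pair of parts carries at most $h$ of them. The number of edges is therefore at most
\[
k+\min\Big\{k,\binom q2h\Big\}\le\frac q2\,(k+h).
\]
This inequality is clear for $q=2$. For $q=3$ it follows from $\min\{k,3h\}\le(k+3h)/2$, and for $q\ge4$ the left-hand side is at most $2k$. Thus some part $P$ has degree at most $k+h$, which gives $c(P)\le2f+k+h$.

(Only if) Let $S$ violate \eqref{eq:cond}. We can partition $C(S)$ into four possibly empty sets $F,F',K,K'$ such that
\[
A(S)\subseteq F\cup F',\quad |F|,|F'|\le f,\quad |K|\le h,\quad |K'|\le k.
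\]
Choose $\theta\ne1$ in $\Gamma$. Let $x_j=1$ for all $j$, and let $x_j'=\theta$ on $S$ and $x'_j=1$ elsewhere. Define $z_{ij}=(x_i')^{-1}x_j'$ for $i\in F\cup K$, and $z_{ij}=1$ for all other $i$.

For $i\in K\cup K'$ the element $(x_i')^{-1}x_j'$ does not depend on $j\in N_i$, and for $i\notin C(S)$ it equals $1$. Hence $x$ gives a solution with faulty set $F$ and biased set $K$, which is $h$-heterogeneous because $|K|\le h$. Likewise $x'$ gives a solution with faulty set $F'$ and biased set $K'$, where $w_i'=(x_j')^{-1}x_i'$ for $i\in K'$. The two solutions do not agree. \qedp

We say that $G$ satisfies \eqref{eq:cond} if all its cuts do. Checking this is a hypergraph cut problem with two criteria, of the kind studied in \cite{BCX,CCZ}. The algorithms below do not need to perform the check.

\subsection{Undirected graphs}

An undirected graph is $(2f+1)$-connected if $n\ge2f+2$ and it stays connected after the removal of at most $2f$ nodes. All its degrees are then at least $2f+1$. For such graphs the condition becomes a dichotomy, governed by $\beta(G)=\min_S a(S)$, the minimum over all cuts.

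\begin{corollary}\label{cor:undirected}
Let $G$ be undirected and $(2f+1)$-connected.
\begin{enumerate}
\item[(i)] If $\beta(G)>2f$, then $G$ is $(k,h,f)$-identifiable for all $k$ and $h$.
\item[(ii)] If $\beta(G)\le2f$, then $G$ is $(k,h,f)$-identifiable if and only if $k+h+2f<n$.
\end{enumerate}
Moreover, $\beta(G)=0$ if and only if $G$ is bipartite.
\end{corollary}

\emph{Proof.} By Theorem~\ref{thm:main}, (i) and (ii) follow once we show that $a(S)\le2f$ implies $c(S)=n$. At a node outside $A(S)$, either all edges cross $S$ or none does. Since $G-A(S)$ is connected, the same alternative holds at all these nodes. If no such edge crosses, they all lie on one side. So do the nodes of $A(S)$, each of which has a neighbor outside $A(S)$. This is impossible for a cut. Hence all these edges cross, and $C(S)=V$.

If $a(S)=0$, this argument shows that every edge crosses $S$, so $G$ is bipartite. Conversely, a color class $S$ of a bipartite graph has $a(S)=0$. \qedp

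Take $f=0$ and $\Gamma=\R$. On a connected graph, two solutions then agree exactly when their biases coincide. The choice $h=k=n$ gives \cite[Theorem~3]{SDTM}, and $h=k=\lfloor(n-1)/2\rfloor$ gives \cite[Theorem~4]{SDTM}. The choices $(k,h)=(n-3,2)$ and $(n-2,1)$ give the two parts of \cite[Theorem~5]{SDTM}.

\subsection{Bias computation}\label{sec:comp}

The algorithm maintains a partition of $V$ and a vector $\xi\in\Gamma^n$, whose entries serve as local coordinates in each part. To \emph{apply} a relation of sensor $i$ with scope $N$, choose one node $j\in N$ in each part that meets $N$. Multiply all entries of $\xi$ in that part on the left by $z_{ij}\xi_j^{-1}$, so that $\xi_j$ becomes $z_{ij}$. Then merge these parts.

Give each open relation the weight $\omega=1/(f+1)$, and each closed relation the weight $\omega=1/(f+k+1)$. A \emph{trial} produces a list of $O(n^2)$ vectors as follows.
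\begin{enumerate}
\item Start from the partition into singletons, with all $\xi_j=1$.
\item Select each of the $2n$ relations independently with probability $1-n^{-2\omega}$, and apply the selected ones.
\item For each sequence of at most two relations, apply it to a copy of the outcome of Step 2. If a single part remains, add $\xi$ to the list.
\end{enumerate}

Given disjoint sets $F$ and $K$, we call \emph{sound} the open relations of the sensors outside $F$ and the closed relations of the sensors outside $F\cup K$. The next lemma concerns only the partitions, so it holds for any data.

\begin{lemma}\label{lem:trial}
Let $G$ satisfy \eqref{eq:cond}, and let $F,K$ be disjoint with $|F|\le f$ and $|K|\le k$. With probability at least $1/(2n^4)$, the list of a trial contains a vector obtained by applying sound relations only.
\end{lemma}

\emph{Proof.} Let $\mu(S)$ be the total weight of the sound relations whose scope is split by the cut $S$. We claim that
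\begin{equation}\label{eq:mu}
\mu(S)\ge1-\frac{|K\cap(C(S)\setminus A(S))|}{f+k+1}>0 .
\end{equation}
If $a(S)>2f$, at least $f+1$ sound open relations are split, and $\mu(S)\ge1$. Otherwise \eqref{eq:cond} gives $|C(S)\setminus F|\ge f+k+1$. A sensor in this set contributes its closed relation if it is not in $K$, and its open relation if it is in $K\cap A(S)$. Either has weight at least $1/(f+k+1)$, which proves \eqref{eq:mu}. By Lemma~\ref{lem:two}, every partition into $q\ge2$ parts then satisfies
\begin{equation}\label{eq:musum}
\sum_P\mu(P)\ge q-\frac{2k}{f+k+1}\ge q-2 .
\end{equation}

Attach to each sound relation an independent Poisson clock of rate $\omega$. Start from the singletons and, when a clock rings, merge the parts met by its scope. The set of clocks that have rung by time $2\ln n$ has the same law as the set of sound relations selected in Step 2.

For a partition with $q$ parts, put $\Phi=q-2$ if $q\ge4$ and $\Phi=0$ otherwise. Suppose that $q\ge4$. A scope that meets $p\ge2$ parts is counted $p$ times in \eqref{eq:musum}. Merging along it lowers $\Phi$ by at least $\min\{p-1,q-2\}\ge p/2$. Therefore
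\[
\frac{d}{dt}\,\mathbb E\,\Phi(t)\le-\frac12\,\mathbb E\,\Phi(t),
\]
and $\mathbb E\,\Phi(2\ln n)\le\Phi(0)/n\le1$. Nonzero values of $\Phi$ are at least $2$. So, with probability at least $1/2$, the selected sound relations leave at most three parts.

The unsound relations have total weight at most $\frac f{f+1}+\frac{f+k}{f+k+1}<2$. Independently of the previous event, none of them is selected with probability at least $n^{-4}$. Suppose that both events occur. By \eqref{eq:mu} every cut splits a sound scope, so at most two more sound relations merge the remaining parts. Step 3 tries this sequence. \qedp

\emph{Algorithm 1.} Repeat independent trials until a listed vector $\xi$ passes the test of Lemma~\ref{lem:reduce}. Return $\xi$ and $\hat w_i=z_{ij}\xi_j^{-1}\xi_i$, for any $j\in N_i$.

\begin{theorem}\label{thm:alg}
Let $G$ satisfy \eqref{eq:cond}, and let $z$ have an $h$-heterogeneous solution $(x,F,w)$. Algorithm 1 stops after an expected number $O(n^6m)$ of group operations, equality tests and random draws. Its output always satisfies $\xi_i^{-1}\xi_j=x_i^{-1}x_j$ for all $i,j$, and $\hat w_i=w_i$ for all $i\notin F$.
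\end{theorem}

\emph{Proof.} Sound relations hold at $x$. Applying one of them therefore preserves the property that $\xi_jx_j^{-1}$ is constant on each part. A listed vector built from sound relations is thus a left translate of $x$, and it passes the test. By Lemma~\ref{lem:trial}, the expected number of trials is at most $2n^4$. Applying a relation costs $O(n)$, a test costs $O(m)$, and $m\ge n$. Hence a trial costs $O(n^2m)$.

Any vector that passes the test belongs to a solution, by Lemma~\ref{lem:reduce}. That solution agrees with $(x,F,w)$ by Theorem~\ref{thm:main}. \qedp

\section{Noisy measurements}\label{sec:noise}

In this section $\Gamma=\R$, written additively, and $\eps>0$. An \emph{$\eps$-solution} is defined as in Definition~\ref{def:sol}, with \eqref{eq:model} replaced by
\begin{equation}\label{eq:noisy}
|z_{ij}-(x_j-x_i+w_i)|\le\eps,\qquad i\notin F,\quad j\in N_i .
\end{equation}

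\subsection{The smallest achievable error}

We first assume no heterogeneity. The minimax error at node $i$ is
\[
R_i=\inf_\psi\,\sup\,|\psi(z)-w_i| .
\]
Here $\psi$ ranges over all functions of the data, and the supremum is over all $z$ and all their $\eps$-solutions with $i\notin F$.

Let $V^*=\{l^*:l\in V\}$ be a second copy of $V$. For disjoint $T,U\subseteq V$, let $H(T,U)$ be the undirected graph on $V\cup V^*$ with
\begin{itemize}
\item an edge $\{l^*,j\}$ of length $1$ for all $l\notin T$ and $j\in N_l$;
\item an edge $\{l^*,l\}$ of length $0$ for all $l\notin T\cup U$.
\end{itemize}
Let $\ell_i\in[0,\infty]$ be the largest distance between $i$ and $i^*$ in $H(T,U)$, over all such pairs with $|T|\le2f$, $|U|\le2k$ and $i\notin T$.

\begin{theorem}\label{thm:minimax}
For every node $i$, we have $R_i=\eps\ell_i$.
\end{theorem}

\emph{Proof.} Take two $\eps$-solutions for the same data, with $i$ faulty in neither. Let $T=F\cup F'$ and $U=(K\cup K')\setminus T$. Define $\phi(j)=x_j'-x_j$ and, for $l\notin T$,
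\[
\phi(l^*)=(x_l'-w_l')-(x_l-w_l).
\]
Then $\phi$ is constant along the edges of $H(T,U)$ of length $0$. By \eqref{eq:noisy}, it changes by at most $2\eps$ along those of length $1$. Hence $|w_i'-w_i|=|\phi(i)-\phi(i^*)|\le2\eps\ell_i$. If $\ell_i$ is finite, the values of $w_i$ compatible with $z$ lie in an interval of length $2\eps\ell_i$. Its midpoint has error at most $\eps\ell_i$.

For the lower bound, take $T,U$ that attain $\ell_i$, and a finite $L$ with $0\le L\le\ell_i$. On $H(T,U)$ put
\[
\phi(v)=2\eps\min\{L,\operatorname{dist}(v,i^*)\},\qquad \Delta_l=\phi(l)-\phi(l^*).
\]
Then $\Delta_l=0$ for $l\notin T\cup U$, and $\Delta_i=2\eps L$. Partition $T$ into $F,F'$ of size at most $f$, and $U$ into $U_1,U_2$ of size at most $k$. Let $x_j=0$ and $x_j'=\phi(j)$.

For $l\notin T$, set $(w_l,w_l')=(-\Delta_l,0)$ if $l\in U_1$, and $(w_l,w_l')=(0,\Delta_l)$ otherwise. The two noise-free readings on an arc $(l,j)$ differ by $\phi(j)-\phi(l^*)$, which is at most $2\eps$ in absolute value. Let $z_{lj}$ be their average. For $l\in F$, set $z_{lj}=x_j'-x_l'$ and $w_l'=0$. For $l\in F'$, set $z_{lj}=0$ and $w_l=0$.

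Both $(x,F,w)$ and $(x',F',w')$ are $\eps$-solutions for $z$, and $w_i'-w_i=2\eps L$. Hence $R_i\ge\eps L$. \qedp

\subsection{Distributed bias estimation in undirected graphs}

In the setting of \cite{SDTM}, the minimax error has a closed form. Let $g_i$ be the length of a shortest odd closed walk through $i$, with $g_i=\infty$ if $G$ is bipartite. Let $r_i$ be the radius of the smallest ball centered at $i$ that has at least $2k+1$ nodes, with $r_i=\infty$ if $n\le2k$.

\begin{corollary}\label{cor:local}
Let $G$ be undirected and connected, and let $f=0$. Then
\[
R_i=\eps\min\{g_i,2r_i\}.
\]
When finite, this error is attained using only measurements taken within distance $\min\{g_i/2,r_i\}$ of $i$.
\end{corollary}

\emph{Proof.} Let $U$ consist of $\min\{2k,n\}$ nodes nearest to $i$. A path from $i$ to $i^*$ in $H(\emptyset,U)$ projects to a closed walk of the same length through $i$. If the path has no edge of length $0$, it alternates between $V$ and $V^*$, so its length is odd. Otherwise the walk visits a node outside $U$, so its length is at least $2r_i$. Theorem~\ref{thm:minimax} gives the lower bound.

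Let $v_0,\dots,v_g$ be a closed walk of odd length $g=g_i$, with $v_0=v_g=i$. Without noise, the sum
\[
z_{v_0v_1}-z_{v_2v_1}+z_{v_2v_3}-z_{v_4v_3}+\dots+z_{v_{g-1}v_g}
\]
telescopes to $w_i$. With noise, its error is at most $g_i\eps$.

Next, for each of $2k+1$ nodes $l$ nearest to $i$, take a shortest path $i=v_0,\dots,v_d=l$. As in \cite[Proposition~3]{SDTM}, form the alternating sum
\[
I_l=\sum_{t=1}^d(-1)^{t-1}(z_{v_{t-1}v_t}+z_{v_tv_{t-1}}).
\]
It lies within $2d\eps\le2r_i\eps$ of $w_i-(-1)^dw_l$. At least $k+1$ of these nodes have $w_l=0$, so the median of the $I_l$ lies within $2r_i\eps$ of $w_i$. Use the first estimate if $g_i<2r_i$, and the second otherwise. \qedp

Node $i$ can compute this estimate from readings forwarded by nearby nodes. It needs $k$, but it needs neither $n$, nor $\eps$, nor a coordinator.

\subsection{Bias estimation in general graphs}

We return to directed graphs, faults and heterogeneity. An $\eps$-solution is \emph{$h$-heterogeneous with margin $\delta$} if each closed interval of length $\delta$ contains $|w_i|$ for at most $h$ indices $i\in K$. For $h=k$ this is again no restriction.

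Put $\sigma=(n-1)\eps$ and $z_{ii}=0$. The residuals of the two relations of sensor $i$ at $y\in\R^n$ are
\[
\rho_i(y)=\osc_{j\in N_i}(z_{ij}-y_j),\quad
\bar\rho_i(y)=\osc_{j\in\bar N_i}(z_{ij}-y_j).
\]

\emph{Algorithm 2.} Repeat the trials of Section~\ref{sec:comp}. For each listed vector $\xi$, compute
\begin{align*}
D_1&=\{i:\rho_i(\xi)>2n\eps\}, & s_1&=f+1-|D_1|,\\
D_2&=\{i:\bar\rho_i(\xi)>2n\eps\}, & s_2&=f+k+1-|D_2|.
\end{align*}
Note that $D_1\subseteq D_2$. If $s_1$ and $s_2$ are positive, minimize
\[
J(y)=\sum_{i\notin D_1}\frac{(\rho_i(y)-2\eps)_+}{s_1}
+\sum_{i\notin D_2}\frac{(\bar\rho_i(y)-2\eps)_+}{s_2}.
\]
This is a linear program with $O(n)$ variables and $O(m)$ constraints. Stop at the first minimizer $\hat x$ with $J(\hat x)\le8\sigma$. Return $\hat x$ and $\hat w_i=z_{ij}-\hat x_j+\hat x_i$, for any $j\in N_i$.

\begin{theorem}\label{thm:noise}
Let $G$ satisfy \eqref{eq:cond}, and let $z$ have an $\eps$-solution $(x,F,w)$ that is $h$-heterogeneous with margin $82n\eps$. Algorithm 2 stops after at most $2n^4$ trials and $O(n^6)$ linear programs in expectation. Its output always satisfies $\osc_V(\hat x-x)\le52\sigma$ and
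\[
|\hat w_i-w_i|\le52n\eps\qquad\text{for all }i\notin F.
\]
\end{theorem}

\emph{Proof.} By \eqref{eq:noisy}, every sound relation has residual at most $2\eps$ at $x$.

{\it Step 1. Termination.} As long as only sound relations are applied, each part $P$ satisfies $\osc_P(\xi-x)\le2\eps(|P|-1)$. Indeed, a merge shifts $\xi$ by a constant on each old part, and leaves the values of $\xi-x$ at the chosen nodes within $2\eps$ of each other. The values at nodes of two different old parts $P_1,P_2$ then differ by at most $2\eps(|P_1|+|P_2|-1)$.

A listed vector built from sound relations thus has $\osc_V(\xi-x)\le2\sigma$. For this vector, sound residuals are at most $2\eps+2\sigma=2n\eps$. Hence $D_1\subseteq F$, $D_2\subseteq F\cup K$ and $s_1,s_2\ge1$. Every numerator in $J(x)$ is at most $2n\eps+2\sigma-2\eps=4\sigma$. The two sums have at most $s_1-1$ and $s_2-1$ nonzero terms, since sound relations contribute nothing. So $J(x)\le8\sigma$ and the algorithm stops. Lemma~\ref{lem:trial} gives the bounds on the expected work.

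{\it Step 2. Gaps in the error.} Now let $\hat x$ be any output, with its associated $D_1,D_2,s_1,s_2$, and put $u=\hat x-x$. Order the nodes so that $u_{v_1}\le\dots\le u_{v_n}$. For $1\le l<n$, let $\gamma_l=u_{v_{l+1}}-u_{v_l}$ and $S_l=\{v_1,\dots,v_l\}$. For a cut $S$ define
\begin{gather*}
A_0(S)=A(S)\setminus(F\cup D_1),\\
C_0(S)=C(S)\setminus(F\cup K\cup D_2),\\
\nu(S)=|A_0(S)|/s_1+|C_0(S)|/s_2 .
\end{gather*}
A sound relation with scope $N$ and residual $\rho$ at $\hat x$ satisfies $\osc_Nu\le\rho+2\eps$. Also, $\osc_Nu$ is the sum of the $\gamma_l$ for which $S_l$ splits $N$. Therefore
\[
(\rho-2\eps)_+\ge(\osc_Nu-4\eps)_+\ge\sum_{l:\,S_l\text{ splits }N}(\gamma_l-4\eps)_+ .
\]
Summing over the sound relations that occur in $J$, with their coefficients, gives
\[
\sum_l\nu(S_l)(\gamma_l-4\eps)_+\le J(\hat x)\le8\sigma .
\]
Call $l$ \emph{thin} if $\nu(S_l)<1/6$. The gaps $\gamma_l$ with $l$ not thin add up to at most $4\sigma+48\sigma=52\sigma$. If no index is thin, then $\osc_Vu\le52\sigma$ and $|\hat w_i-w_i|\le52\sigma+\eps$ for $i\notin F$, as required.

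Suppose then that thin indices exist. They break the ordered list into $q\ge2$ blocks $P$, with
\begin{equation}\label{eq:blocks}
\sum_P\osc_Pu\le52\sigma .
\end{equation}
A set split by a block is split by one of the at most two thin cuts that bound it. Hence $\nu(P)<1/3$, and so
\begin{equation}\label{eq:thin}
|A_0(P)|<s_1/3,\qquad |C_0(P)|<s_2/3 .
\end{equation}
In particular $a(P)<f+|D_1|+s_1=2f+1$. By \eqref{eq:cond}, every block satisfies
\begin{equation}\label{eq:large}
c(P)\ge2f+k+h+1 .
\end{equation}

{\it Step 3. Biased sensors between blocks.} Let $Y$ be the set of $i\in K\setminus D_2$ for which $\bar N_i$ is not contained in one block. For each $i\in Y$, choose $j\in N_i$ outside the block of $i$.

Since $J(\hat x)\le8\sigma$, at most $2s_2/3$ sensors of $Y$ have $\bar\rho_i(\hat x)>12\sigma+2\eps$. Each of the others satisfies
\begin{align*}
|w_i-(u_j-u_i)|&\le|z_{ij}-\hat x_j+\hat x_i|+\eps\\
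&\le\bar\rho_i(\hat x)+\eps\le15\sigma .
\end{align*}
By \eqref{eq:blocks}, the values $|u_j-u_i|$ for a fixed pair of blocks lie in an interval of length $52\sigma$. The corresponding $|w_i|$ then lie in an interval of length $82\sigma$, so there are at most $h$ of them. It follows that
\begin{equation}\label{eq:Y}
|Y|\le\min\Big\{k,\ \binom q2h+\frac23s_2\Big\}.
\end{equation}

{\it Step 4. Counting.} We have $C(P)\subseteq F\cup D_2\cup C_0(P)\cup Y$. If $q=2$, then \eqref{eq:thin} and \eqref{eq:Y} give
\[
c(P)<f+|D_2|+s_2+h=2f+k+h+1,
\]
contrary to \eqref{eq:large}.

Let $q\ge3$. Put $X=D_2\setminus D_1$, so that $|X|=k+s_1-s_2$, and let $Q(P)=(X\cup Y)\cap(C(P)\setminus A(P))$. Then
\[
C(P)\subseteq F\cup D_1\cup A_0(P)\cup C_0(P)\cup Q(P).
\]
By \eqref{eq:thin} and \eqref{eq:large}, every block satisfies
\begin{equation}\label{eq:Q}
|Q(P)|>k+h+\tfrac23s_1-\tfrac13s_2 .
\end{equation}
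By Lemma~\ref{lem:two}, however, some block has $|Q(P)|\le\frac2q(|X|+|Y|)$. For $q\ge4$ this is at most $k+\frac12s_1-\frac12s_2$. For $q=3$, averaging the two bounds in \eqref{eq:Y} gives $|Y|\le\frac12(k+3h)+\frac13s_2$, and hence
\[
|Q(P)|\le k+h+\tfrac23s_1-\tfrac49s_2 .
\]
Both cases contradict \eqref{eq:Q}. So no index is thin. \qedp

\section{Examples}\label{sec:ex}

\subsection{Directed graphs}

Odd cycles do not guarantee identifiability in directed graphs. Arrange two or more layers of $p>2f$ nodes in a ring, and let each sensor measure the whole next layer. A cut with $a(S)\le2f$ must be a union of layers, and the smallest value of $c(S)$ for such a cut is $2p$. The network is therefore $(k,h,f)$-identifiable exactly when $k+h+2f<2p$, whatever the number of layers and its parity.

On the other hand, few measurements can tolerate biases at all sensors. Let $f\ge1$ and $n>2f+1$, and take $N_i=\{i+1,\dots,i+2f+1\}$ modulo $n$. Every cut splits at least two pairs $\{v,v+1\}$. Such a pair lies in $N_i$ for the $2f$ sensors $i=v-2f,\dots,v-1$, and different pairs give different sets of sensors. Hence $a(S)\ge2f+1$, and the network is $(n,n,f)$-identifiable with $(2f+1)n$ measurements. No $(n,n,f)$-identifiable network has fewer, since $a(\{v\})$ is at most the number of sensors that measure $v$.

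\subsection{Optimality of the noise bounds}

On an undirected cycle of odd length $n$, take $f=0$ and $h=k=n$. Condition \eqref{eq:cond} holds, and Corollary~\ref{cor:local} gives $R_i=n\eps$. The error bound of Theorem~\ref{thm:noise} is thus optimal up to a constant factor.

The margin is also needed. On the undirected path $1,\dots,n$ with $n\ge4$, take $f=0$, $k=n-2$ and $h=1$, so that \eqref{eq:cond} holds. For $M>0$ put $\Delta_i=(-1)^i(M+4\eps i)$, and let
\[
x=0,\qquad x'=\Delta/2,\qquad w'=w+\Delta .
\]
On each arc $(i,j)$ the two noise-free readings differ by $(\Delta_i+\Delta_j)/2=\pm2\eps$, so their average satisfies \eqref{eq:noisy} for both. Choose $w_1=-\Delta_1$, $w_n=-\Delta_n$ and $w_2=w_{n-1}=0$, and take the remaining $w_i$ large and far apart. Then $w$ and $w'$ each have $n-2$ nonzero entries, and both are $1$-heterogeneous with any margin $\delta<4(n-3)\eps$. Since $M$ is arbitrary, no estimator has bounded error with such a margin.

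\section{Conclusion}

A single cut condition decides when relative measurements on a directed graph determine the biases in the presence of faulty sensors, for every nontrivial state group and every level of heterogeneity. The same condition suffices for computing the biases with an expected polynomial number of group operations. For real states and a sufficient heterogeneity margin, it also gives stability under bounded noise.

Two limitations remain. Algorithms 1 and 2 are centralized, and the degree of their running time is high, so faster and distributed versions would be useful. The results on noise cover real states only, and their extension to rotations and poses is left for future work.

\end{document}
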